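# Inpainting from Fourier Magnitudes up to Half of the Samples: Exact Threshold and Stable Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restoration of $d$ missing samples in a real signal of length $L$ whose unpadded Fourier magnitudes are known. Bahrman, Krémé, Magron and Deleforge showed that almost every signal is determined when the missing samples are consecutive and $d<(L-1)/3$. We settle the question for every pattern of missing samples. Almost every signal is determined if $d<L/2$, or if $d=L/2$ and the pattern is not periodic. In all other cases, almost no signal is. We then show that the threshold can be approached efficiently. If a bounded number of gaps covers any fixed fraction below one half of a random signal, a polynomial-time algorithm restores it, and amplifies magnitude errors by at most $\exp(O(\sqrt{\log L}))$. The condition number of the problem has exactly this order.

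## 1. Introduction and problem setting

Inpainting aims at filling in the samples that a signal has lost, for instance through dropped packets or clicks [1]. Bahrman et al. [2] considered the case where the magnitudes of the discrete Fourier transform (DFT) of the whole signal are available.

We index a signal $x\in\mathbb R^L$ by $\mathbb Z_L$, and write $|t|$ for the circular distance from an index $t$ to $0$. The DFT is $\hat x_f=L^{-1/2}\sum_t x_te^{-2\pi ift/L}$, its support is the *spectrum* of $x$, and $\|\cdot\|$ is the Euclidean norm. Let $\bar v$ be the set of the $d\ge1$ missing indices and $v$ its complement. A *gap* is a set of consecutive missing indices. The problem is:

$$\text{Find } x'\in\mathbb R^L\ \text{ such that }\ |\hat x'|=|\hat x|\ \text{ and }\ x'_v=x_v. \tag{1}$$

We say that $x$ is *determined* if it is the only solution. We denote by $W$ the space of real signals supported on $\bar v$, and split $x=u+y$ into a missing part $u\in W$ and an observed part $y\in W^\perp$.

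With a zero-padded DFT, one known sample generally suffices [4, 5]. Less is known without padding. The theorem of [2], proved in the supplement [3], states that almost every signal is determined when $\bar v$ is one gap and $d<(L-1)/3$. Yuan and Wang [6] treated one gap with $L\ge4d-1$ and random observed samples, using the autocorrelation lags that are linear in $u$. The extension in [7] allows a missing square covering about one sixth of an image. This linear approach is efficient and recovers all $u$ simultaneously, but it runs out of equations at these fractions.

The fraction one half appears in the work of Edidin and Suresh [8] and of Bendory, Dym, Edidin and Suresh [9], for priors placed in generic position by a linear or affine map. These results do not apply to the fixed coordinate subspace $W$. On the computational side, [2] follows the survey [4] in pointing out the lack of a provably stable and efficient method.

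This paper replaces the one-third bound by a necessary and sufficient condition, valid for every pattern $\bar v$. Only the observed samples need to be generic. For a bounded number of gaps, we also give a stable polynomial-time algorithm at every missing fraction below one half.

Section 2 establishes the threshold. Section 3 treats stability and the algorithm, Section 4 proves the matching lower bound, and Section 5 concludes.

## 2. Uniqueness threshold: statement and proof

Call $\bar v$ *periodic* if $\bar v+h=\bar v$ for some nonzero $h\in\mathbb Z_L$. Call it *admissible* if $d<L/2$, or if $d=L/2$ and $\bar v$ is not periodic.

**Theorem 1.**

*(a) If $\bar v$ is admissible, then for every $u\in W$, the $y\in W^\perp$ for which $u+y$ is not determined form a semialgebraic set of dimension less than $L-d$. In particular, almost every signal is determined.*

*(b) If $\bar v$ is not admissible, then (1) has at least two solutions for almost every $x\in\mathbb R^L$.*

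For one gap, the exact condition is therefore $d\le\lfloor L/2\rfloor$.

*Proof.* Let $F=\{0,\dots,\lfloor L/2\rfloor\}$. For $f\in F$, let $V_f$ be the space of real signals with spectrum in $\{f,-f\}$. It has dimension $1$ if $f\in\{0,L/2\}$ and dimension $2$ otherwise. For $T\subseteq F$, put $V_T=\bigoplus_{f\in T}V_f$ and $W_T=W\cap V_T$. Let $P_f$, $P_T$ and $P_W$ be the orthogonal projectors onto $V_f$, $V_T$ and $W$. As observed in [3], expanding the squared magnitudes shows that $x+a$ solves (1) if and only if

$$a\in W\quad\text{and}\quad\langle P_fa,\,2x+a\rangle=0\ \text{ for all } f\in F. \tag{2}$$

We first turn admissibility into a rank condition, analogous to the criterion of [10] for real frames. The trace computation is the one behind the Donoho–Stark uncertainty principle [11].

**Lemma 1.** *The set $\bar v$ is admissible if and only if $\dim W_T<|T|$ for every nonempty $T\subseteq F$.*

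*Proof.* The eigenvalues of $S=P_WP_TP_W$ lie in $[0,1]$, and $S$ is the identity on $W_T$. The matrix $P_T$ is circulant, so its diagonal entries equal $\dim V_T/L$. Hence

$$\dim W_T\le\operatorname{tr}S=\frac dL\dim V_T\le\frac{2d}{L}|T|. \tag{3}$$

This settles the case $d<L/2$. If $d>L/2$, then $\dim W_F=d\ge|F|$ and the condition fails. It remains to treat $d=L/2$.

Suppose that $\dim W_T\ge|T|\ge1$. Equality then holds throughout (3), so $0\notin T$ and $S^2=S$. The squared Frobenius norm of $(\mathrm{Id}-P_W)P_TP_W$ equals $\operatorname{tr}S-\operatorname{tr}S^2=0$, whence $P_TW\subseteq W$. The circulant projector $P_T$ is neither $0$ nor $\mathrm{Id}$, so there is $h\ne0$ with $(P_T)_{t+h,t}\neq0$ for all $t$. Thus $t\in\bar v$ implies $t+h\in\bar v$, and $\bar v$ is periodic.

Conversely, suppose that $\bar v$ is a union of cosets of a subgroup of order $k\ge2$. Then $k$ divides $d=L/2$. Let $T$ consist of the $f\in F$ not divisible by $k$. This set contains $1$, but neither $0$ nor $L/2$. The space $V_T$ consists of the signals that sum to zero on every coset. Therefore $2|T|=L-L/k$ and $\dim W_T=d-d/k=|T|$. ∎

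*Part (a).* We use the following standard facts [12]. Sets defined by first-order polynomial formulas are semialgebraic. A semialgebraic map does not increase dimension, and preserves it when injective. If all fibres of a semialgebraic surjection $X\to Y$ have dimension $k$, then $\dim X=\dim Y+k$.

Fix $u$. For $a\in W\setminus\{0\}$, define

$$T(a)=\{f\in F:P_fa\ne0\},\qquad \mathcal N(a)=\operatorname{span}\{P_fa:f\in F\},\qquad \mathcal R(a)=\mathcal N(a)\cap W.$$

Then $\dim\mathcal N(a)=|T(a)|$ and $a\in\mathcal R(a)$. Condition (2) reads $2y+2u+a\perp\mathcal N(a)$. Since $y\perp W$, it forces

$$a=-2P_{\mathcal R(a)}u, \tag{4}$$

where $P_{\mathcal R(a)}$ is the orthogonal projector onto $\mathcal R(a)$.

Fix $T$ and $r$. Let $Z$ be the set of nonzero $a\in W$ that satisfy (4), $T(a)=T$ and $\dim\mathcal R(a)=r$. We may assume that $Z$ is nonempty. Consider

$$X=\{(a,a'):a\in Z,\ a'\in\mathcal R(a),\ T(a')=T\}.$$

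Its fibre over $a$ is a nonempty open subset of $\mathcal R(a)$, so $\dim X=\dim Z+r$. If $(a,a')\in X$, then $P_fa'$ is a nonzero multiple of $P_fa$ for each $f\in T$. Hence $\mathcal R(a')=\mathcal R(a)$, and $a'$ determines $a$ through (4). Thus $X$ injects into $W_T$, which gives

$$\dim Z\le\dim W_T-r.$$

For fixed $a\in Z$, the projection of $\mathcal N(a)$ onto $W^\perp$ has dimension $|T|-r$. The set of $y$ satisfying (2) is therefore empty, or affine of codimension $|T|-r$ in $W^\perp$. The union of these sets over $a\in Z$ has dimension at most

$$(\dim W_T-r)+(L-d)-(|T|-r),$$

which is less than $L-d$ by Lemma 1. There are finitely many pairs $(T,r)$, so the first claim follows. Fubini's theorem gives the second.

*Part (b).* By Lemma 1, there are a nonempty $T$ and a subspace $U\subseteq W_T$ with $\dim U=|T|$. This leaves as many equations as unknowns, a situation studied for other phase retrieval models in [13, 14]. Define

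$$G_x:U\to\mathbb R^T,\qquad G_x(a)=\big(\|P_f(x+a)\|^2\big)_{f\in T}.$$

Any nonzero $a$ with $G_x(a)=G_x(0)$ yields a second solution. The differential $dG_x(a)=dG_{x+a}(0)$ depends linearly on $x+a$. Let $r$ be its largest possible rank. For almost every $x$, the rank equals $r$ at $a=0$, and hence near $a=0$. Fix such an $x$.

If $r<|T|$, the constant rank theorem shows that the fibre through $0$ has positive dimension.

Now let $r=|T|$. The coordinates of $G_x(a)$ are nonnegative and sum to $\|P_Tx+a\|^2$. So $G_x$ is proper and not surjective, and its Brouwer degree is zero. If $0$ were the only preimage of $G_x(0)$, this value would be regular and the degree would be $\pm1$. There is therefore another preimage. ∎

*Remark.* For $d<L/2$, the proof of (a) only uses that $\dim V_f\le2$ and that $P_T$ has a constant diagonal. It thus applies to real arrays in any dimension, whenever fewer than half of the entries are missing.

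## 3. Stable recovery: statement and proof

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ and integer $m\ge1$, there are constants $C$ and $L_0$ with the following property. Let $L\ge L_0$ and $\sqrt{\log L}\le\lambda\le\sqrt L$. Let $\bar v$ be a union of at most $m$ gaps with $d\le(1/2-\varepsilon)L$. Let $x$ be a random real signal whose coefficients $\hat x_f$, $0<f<L/2$, are independent and have densities on $\mathbb C$ bounded by $1$. With probability at least $1-1/L-\Pr(\|\hat x\|_\infty>e^\lambda)$, both statements below hold.*

*(a) Every $x'\in\mathbb R^L$ with $x'_v=x_v$ satisfies*

$$\|x'-x\|\le e^{C\lambda}\,\big\||\hat x'|-|\hat x|\big\|.$$

*(b) For every $b\in\mathbb R^L$ with $\|b-|\hat x|\|_\infty\le e^{-C\lambda}$, the iterates of Algorithm 1 below satisfy*

$$\|x^{(j)}-x\|\le2^{-j}\|x\|+e^{C\lambda}\,\big\|b-|\hat x|\big\|.$$

*Computing $x^{(j)}$ takes at most $e^{C\lambda^2}+CjL^2$ operations on real numbers.*

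The main case is $\lambda=\sqrt{\log L}$, where the cost is $L^C+CjL^2$. It covers, with probability $1-O(1/L)$, white Gaussian signals of unit variance. It also covers their sums with any fixed signal whose Fourier magnitudes are at most $e^\lambda/2$.

The proof localizes the problem in frequency. We show that a window of $O(\lambda)$ magnitudes, together with the observed samples, determines the central Fourier coefficient to accuracy $e^{-\Theta(\lambda)}$. Such a window can be searched exhaustively in time $e^{O(\lambda^2)}$. The accuracy obtained is enough to start a contracting iteration.

### 3.1. Frequency windows

Let $0<\gamma<1/2$, let $n$ be a positive integer with $2n+1\le L$, and put $N=4n+2$ and $\tau=e^{-9\gamma^2n}$. For $g\in\mathbb Z_L$, let $K_g$ be the circular convolution with

$$k^g_t=L^{-1}\cos(2\pi gt/L)\cos^{2n}(\pi t/L).$$

It multiplies the Fourier coefficient at $f$ by $w^g_f=(\beta_{f-g}+\beta_{f+g})/2$. Here $\beta_j=4^{-n}\binom{2n}{n+j}$ for $-n\le j\le n$, and $\beta$ vanishes at the other residues. The *window* $\Omega_g$ is the support of $w^g$. It is symmetric and has at most $N$ elements, and each frequency lies in at most $N$ windows. Moreover,

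$$0\le w^g_f\le1,\qquad w^g_g\ge1/N,\qquad \sum_gw^g_f=1. \tag{5}$$

Let $K'_g$ be the convolution with the restriction of $k^g$ to $|t|>\gamma L$. Its multiplier is $(\beta'_{f-g}+\beta'_{f+g})/2$, where $\beta'$ is the multiplier of $K'_0$. Parseval's identity gives $\|\beta'\|\le\cos^{2n}(\pi\gamma)\le\tau$. Consequently, for every signal $z$,

$$\|K'_gz\|\le\tau\|\hat z\|_\infty,\qquad \sum_g\|K'_gz\|^2\le\tau^2\|z\|^2. \tag{6}$$

For the rest of this section, set

$$\gamma=\frac{\varepsilon}{4m},\qquad \kappa=\frac1{8\log(11/\gamma)},\qquad H=\frac{20\lambda}{\varepsilon\kappa\gamma^2},\qquad n=\lceil H/\gamma^2\rceil,$$

$$B=e^\lambda,\qquad \sigma=e^{-2H},\qquad \eta=e^{-3H},\qquad \delta=e^{-5H}.$$

Then $\tau\le e^{-9H}$. Implied constants depend only on $\varepsilon$ and $m$. We take $L_0$ large enough that

$$N\le5H/\gamma^2\le\gamma L/2,\qquad 100NB^2\le e^{H/4}. \tag{7}$$

Let $E$ be the set of indices at distance more than $\gamma L$ from $\bar v$. Then

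$$|E|\ge L-d-2m\gamma L\ge(1+\varepsilon)L/2.$$

Since $E$ is a union of at most $m$ intervals, it contains an interval of at least $\gamma L$ indices. By construction,

$$(K_ga)_E=(K'_ga)_E\quad\text{for all }a\in W. \tag{8}$$

### 3.2. Counting signals that are small on $E$

The first lemma is a discrete inequality of Turán–Nazarov type [15].

**Lemma 2.** *If $q\in\mathbb C^L$ has exactly $s$ nonzero Fourier coefficients and $1\le s\le\gamma L/2$, then $\|q_E\|\ge(\gamma/11)^s\|\hat q\|_\infty$.*

*Proof.* Let $I\subseteq E$ be an interval of $\ell\ge\gamma L$ indices. After a modulation, we may assume that $|\hat q_0|=\|\hat q\|_\infty$. List the other frequencies of $q$ as $g_1,\dots,g_{s-1}$, by increasing distance to $0$, so that $|g_j|\ge j/2$. Put

$$t_j=\min\big(\lfloor\ell/(2s)\rfloor,\ \lfloor L/(2|g_j|)\rfloor\big),\qquad \omega_j=e^{2\pi it_jg_j/L}.$$

Then $\gamma j/(8s)\le t_j|g_j|/L\le1/2$, and hence $|1-\omega_j|\ge\gamma j/(2s)$.

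The operator $(\Delta_jq)_t=q_{t+t_j}-\omega_jq_t$ removes the frequency $g_j$. So $\Delta_1\cdots\Delta_{s-1}q$ is a constant signal. Since $(s-1)!/s^{s-1}\ge e^{-s}$, its modulus is at least $L^{-1/2}(\gamma/2)^{s-1}e^{-s}|\hat q_0|$. On the first $\ell-\sum_jt_j\ge\ell/2$ indices of $I$, its norm is at most $2^{s-1}\|q_I\|$. Therefore

$$\|q_I\|\ge\sqrt{\gamma/2}\,(\gamma/4)^{s-1}e^{-s}|\hat q_0|\ge(\gamma/11)^s|\hat q_0|.\qquad∎$$

The next lemma is a quantitative form of (3). A *lattice signal* is a real signal whose Fourier coefficients lie in $\mathbb Z[i]$.

**Lemma 3.** *Fix $g$ and numbers $h_f=h_{-f}\ge0$ for $f\in\Omega_g$, with sum $\Sigma$. The number of lattice signals $q$ with spectrum in $\Omega_g$, with $\|q_E\|\le3\sqrt N$, and with $|\hat q_f|\le e^{h_f}$ on $\Omega_g$, is at most*

$$(8\sqrt N)^N\,e^{(1-\varepsilon)\Sigma/2}.$$

*Proof.* We work in the space $V$ of real signals with spectrum in $\Omega_g$, whose dimension is $|\Omega_g|\le N$. Let $D$ be the Fourier multiplier $e^{h_f}$ on $V$. Let $Q$ be the symmetric operator on $V$ with $\langle q,Qq\rangle=\|q_E\|^2$, so that $0\preceq Q\preceq\mathrm{Id}$. We claim that

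$$\log\det(\mathrm{Id}+DQD)\ge2\operatorname{tr}(Q\log D). \tag{9}$$

The left side is concave in $Q$, the right side is linear, and $Q$ is a convex combination of orthogonal projectors. It therefore suffices to prove (9) for a projector. In that case, take an orthonormal basis $(\phi_j)$ of its range that diagonalizes $QD^2Q$. The left side equals $\sum_j\log(1+\langle\phi_j,D^2\phi_j\rangle)$. By Jensen's inequality, this is at least $2\sum_j\langle\phi_j,(\log D)\phi_j\rangle$, which proves (9).

Extended by zero to $\mathbb R^L$, the operator $\log D$ is circulant with diagonal entries $\Sigma/L$. So $\operatorname{tr}(Q\log D)=|E|\Sigma/L\ge(1+\varepsilon)\Sigma/2$. Since $\det D=e^\Sigma$, the operator $M=D^{-2}+Q$ satisfies

$$\det M\ge e^{-(1-\varepsilon)\Sigma}.$$

The signals being counted are at distance at least $1$ from each other, and satisfy $\langle q,Mq\rangle\le10N$. As $M\preceq2\,\mathrm{Id}$, the disjoint open balls of radius $1/2$ around them lie in the ellipsoid $\langle p,Mp\rangle\le16N$. Comparing volumes bounds their number by $(8\sqrt N)^N(\det M)^{-1/2}$. ∎

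### 3.3. Uniqueness within a window

We now weigh this count against small-ball probabilities, a strategy familiar from random matrix theory [16].

**Lemma 4.** *Fix $g$ and deterministic numbers $c_f\ge0$ for $f\in\Omega_g$. Consider the event that $\|\hat x\|_\infty\le B$ and that some real $p$, with spectrum in $\Omega_g$ and $\|\hat p\|_\infty>2e^H$, satisfies*

$$\|p_E\|\le1,\qquad c_f|\hat p_f|\le3B,\qquad \big|2\operatorname{Re}(\overline{\hat x_f}\,\hat p_f)+c_f|\hat p_f|^2\big|\le B\quad(f\in\Omega_g). \tag{10}$$

*This event has probability at most $L^{-3}$.*

*Proof.* Round the real and imaginary parts of $\hat p$ towards zero. This gives a lattice signal $q$ with $|\hat q_f|\le|\hat p_f|$ and $|\hat q_f-\hat p_f|\le\sqrt2$. It belongs to the deterministic family $\mathcal Q$ of lattice signals with spectrum in $\Omega_g$, $\|q_E\|\le3\sqrt N$ and $\|\hat q\|_\infty\ge e^H$. It also satisfies

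$$\big|2\operatorname{Re}(\overline{\hat x_f}\,\hat q_f)+c_f|\hat q_f|^2\big|\le(1+2\sqrt2+6\sqrt2)B\le13B\quad(f\in\Omega_g). \tag{11}$$

We take a union bound over $\mathcal Q$.

*Profiles.* For $q\in\mathcal Q$ and $f\in\Omega_g$, let $h_f$ be the least nonnegative integer with $|\hat q_f|\le e^{h_f}$. Call $(h_f)$ the profile of $q$, and write $\Sigma$ for its sum and $h_*\ge H$ for its maximum. Let $q'$ be the part of $q$ carried by the frequencies with $h_f>h_*/2$, and let $s\le N$ be their number. Lemma 2 gives

$$(\gamma/11)^se^{h_*-1}\le\|q'_E\|\le3\sqrt N+\sqrt Ne^{h_*/2}\le4\sqrt Ne^{h_*/2}.$$

By (7), it follows that $s\log(11/\gamma)\ge h_*/4$. Hence

$$\Sigma\ge sh_*/2\ge\kappa h_*^2\ge\kappa H^2. \tag{12}$$

Since $\Sigma\le Nh_*$, we also get $h_*\le N/\kappa$. So at most $(2N/\kappa)^N$ profiles occur.

*One signal.* Fix $q\in\mathcal Q$ and $f\in\Omega_g$ with $0<f<L/2$. If $h_f\ge1$, condition (11) confines $\hat x_f$ to a strip of width $13B/|\hat q_f|\le13eBe^{-h_f}$. The probability that this occurs together with $|\hat x_f|\le B$ is at most $81B^2e^{-h_f}$. The same bound is trivial if $h_f=0$. There are at most $N/2$ such frequencies, and their $h_f$ sum to at least $\Sigma/2-h_*$. By independence,

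$$\Pr\big(\text{(11) holds and }\|\hat x\|_\infty\le B\big)\le(9B)^Ne^{-\Sigma/2+h_*}.$$

*Summation.* By Lemma 3 and (12), the total probability is at most

$$\big(144BN^{3/2}/\kappa\big)^N\exp\big(N/\kappa-\varepsilon\kappa H^2/2\big)=\exp\big(N\lambda-\varepsilon\kappa H^2/2+O(H\log H)\big).$$

Our choice of $H$ gives $N\lambda\le5H\lambda/\gamma^2=\varepsilon\kappa H^2/4$. For $L_0$ large, the bound is at most $e^{-\varepsilon\kappa H^2/5}\le e^{-3\lambda^2}\le L^{-3}$. ∎

Apply Lemma 4 to every $g$, once with $c_f=0$ and once with $c_f=6\delta/w^g_f$. With the probability stated in Theorem 2, we have $\|\hat x\|_\infty\le B$ and none of these $2L$ events occurs. **From now on we fix such an $x$.**

For $\zeta\in\mathbb C^L$, define the real linear map $J_\zeta$ by $(J_\zeta z)_f=2\operatorname{Re}(\overline{\zeta_f}\,\hat z_f)$, and put $J=J_{\hat x}$.

**Lemma 5.**

*(i) Every $a\in W$ satisfies $\|Ja\|\ge\sigma\|a\|$.*

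*(ii) Let $g\in\mathbb Z_L$ and $z\in\mathbb R^L$. If $\|(K_g(z-x))_E\|\le2\delta$ and $\big||\hat z_f|-|\hat x_f|\big|\le2\delta$ on $\Omega_g$, then $|\hat z_g-\hat x_g|\le\eta$.*

*Proof.* (i) The case $c_f=0$ and homogeneity show that every real $p$ with spectrum in $\Omega_g$ satisfies

$$\|\hat p\|_\infty\le2e^H\max(\|p_E\|,\|Jp\|_\infty).$$

Take $p=K_ga$. By (5) and (8),

$$|\hat a_g|^2\le4N^2e^{2H}\Big(\|K'_ga\|^2+\sum_fw^g_f(Ja)_f^2\Big).$$

Summing over $g$ and using (5)–(7) gives $\|a\|^2\le e^{3H}(\tau^2\|a\|^2+\|Ja\|^2)$. Since $e^{3H}\tau^2\le1/2$ and $e^H\ge2$, the claim follows.

(ii) Take $p=K_g(z-x)/(6\delta)$ and $c_f=6\delta/w^g_f$. On $\Omega_g$, we have $c_f|\hat p_f|\le|\hat z_f|+|\hat x_f|\le3B$ and

$$2\operatorname{Re}(\overline{\hat x_f}\,\hat p_f)+c_f|\hat p_f|^2=\frac{w^g_f}{6\delta}\big(|\hat z_f|^2-|\hat x_f|^2\big).$$

The right side has modulus at most $B$, so (10) holds. Hence $|\hat p_g|\le2e^H$, and $|\hat z_g-\hat x_g|\le12N\delta e^H\le\eta$. ∎

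### 3.4. Global stability

*Proof of Theorem 2(a).* Put $a=x'-x\in W$ and $r=|\hat x'|-|\hat x|$. Call $g$ *bad* if $\|K'_ga\|>\delta$, or if $|r_f|>\delta$ for some $f\in\Omega_g$. By (6), the number of bad frequencies is at most $(\tau^2\|a\|^2+N\|r\|^2)/\delta^2$.

If $g$ is not bad, then (8) and Lemma 5(ii) give $|\hat a_g|\le\eta$. The identity

$$(Ja)_g=r_g(2|\hat x_g|+r_g)-|\hat a_g|^2$$

then yields $|(Ja)_g|\le3B|r_g|+\eta|\hat a_g|$. If $g$ is bad, we use $|(Ja)_g|\le2B|\hat a_g|\le2B(2B+|r_g|)$. With Lemma 5(i), we obtain

$$\sigma\|a\|\le3B\|r\|+\eta\|a\|+\frac{4B^2}{\delta}\big(\tau\|a\|+\sqrt N\|r\|\big).$$

By (7), the coefficient of $\|a\|$ on the right is at most $\sigma/2$, and that of $\|r\|$ is at most $e^{6H}/2$. Thus $\|a\|\le e^{8H}\|r\|$. ∎

### 3.5. The algorithm

**Algorithm 1: window search and refinement**

*Input:* the pattern $\bar v$, the observed part $y$, the magnitudes $b$, and the parameters of Section 3.1.

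1. For each $g\in\mathbb Z_L$, enumerate the real signals $z$ with spectrum in $\Omega_g$, with $\hat z_f\in e^{-6H}\mathbb Z[i]$, and with $\|\hat z\|_\infty\le B$. Select one that passes the two tests
$$\max_{f\in\Omega_g}\big||\hat z_f|-b_f\big|\le\delta,\qquad \big\|\big(K_gz-(K_g-K'_g)y\big)_E\big\|\le\delta,$$
and set $\zeta_g=\hat z_g$.
2. Define $\psi(z)_f=b_f^2+|\zeta_f|^2-\min(|\hat z_f-\zeta_f|,\eta)^2$. Starting from $x^{(0)}=y$, iterate
$$x^{(j+1)}=\operatorname*{arg\,min}_{z\in y+W}\big\|J_\zeta z-\psi(x^{(j)})\big\|.$$

*Output:* the estimates $x^{(j)}$.

*Proof of Theorem 2(b).* Put $r=b-|\hat x|$, and take $C$ large enough that $\|r\|_\infty\le e^{-6H}$.

By (8), the quantity in the second test equals $\|(K_g(z-x)+K'_gx)_E\|$. By (6), it differs from $\|(K_g(z-x))_E\|$ by at most $\tau B\le\delta$. Rounding $\hat x$ towards zero on $\Omega_g$ gives a candidate whose two test values are at most $3e^{-6H}$ and $\sqrt{2N}e^{-6H}+\tau B$. Both are below $\delta$, so the search succeeds. Conversely, every candidate that passes satisfies the hypotheses of Lemma 5(ii). Therefore

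$$\|\zeta-\hat x\|_\infty\le\eta.$$

Lemma 5(i) now gives $\|J_\zeta a\|\ge(\sigma-2\eta)\|a\|\ge\sigma\|a\|/2$ on $W$. In particular, each minimizer in step 2 is unique. The map $\psi$ is $2\eta$-Lipschitz. Moreover, $\psi(x)-J_\zeta x=b^2-|\hat x|^2$ entrywise, and this vector has norm at most $3B\|r\|$.

The vector $J_\zeta(x^{(j+1)}-x)$ is the orthogonal projection of $\psi(x^{(j)})-J_\zeta x$ onto $J_\zeta W$. Hence

$$\|x^{(j+1)}-x\|\le\frac2\sigma\Big(2\eta\|x^{(j)}-x\|+3B\|r\|\Big)\le\frac12\|x^{(j)}-x\|+\frac12e^{3H}\|r\|.$$

Since $\|y-x\|\le\|x\|$, the error bound follows by induction.

Each of the $L$ windows has at most $(3Be^{6H})^N=e^{O(\lambda^2)}$ candidates, and testing one costs $O(L^2)$ operations. Step 2 needs one pseudoinverse, at cost $O(L^3)$, and then $O(L^2)$ operations per iteration. As $L\le e^{\lambda^2}$, this proves the operation count. ∎

## 4. Optimal stability: statement and proof

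For $\lambda=\sqrt{\log L}$, only the constant $C$ in Theorem 2(a) can be improved.

**Theorem 3.** *For every $\rho\in(0,1)$ there is $c>0$ with the following property. Suppose that $\bar v$ contains a gap of length at least $\rho L$, and that $x$ has independent standard Gaussian samples. With probability tending to $1$ as $L\to\infty$, some real $x'\ne x$ with $x'_v=x_v$ satisfies*

$$\|x'-x\|\ge e^{c\sqrt{\log L}}\,\big\||\hat x'|-|\hat x|\big\|.$$

*Proof.* We use the windows of Section 3.1, now with $\gamma=\rho/3$ and $n=\lfloor\sqrt{\log L}/(8\gamma)\rfloor$. As before, $N=4n+2$ and $\tau=e^{-9\gamma^2n}$. Let $L$ be large. After a circular shift, we may assume that $\bar v$ contains every $t$ with $|t|\le\gamma L$.

Choose at least $L/(2N)$ disjoint intervals $[g-n,g+n]$ inside $(0,L/2)$. For each one, consider the event

$$|\operatorname{Re}\hat x_f+w^g_f/2|\le\tau\quad\text{for all }f\in[g-n,g+n].$$

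The real parts involved are independent centred Gaussians of variance $1/2$. So these events are independent, and each has probability at least

$$(\tau/2)^{2n+1}=\exp\big(-18\gamma^2n^2-O(n)\big)\ge L^{-1/2}.$$

With probability at least $1-e^{-\sqrt L/(2N)}$, one of them occurs. Fix the corresponding $g$.

Let $p=\sqrt L\,k^g$, so that $\hat p=w^g$. For $f\in\Omega_g$, the number $\hat x_f+\hat p_f$ lies within $2\tau$ of $-\overline{\hat x_f}$. Let $a\in W$ be the restriction of $p$ to $|t|\le\gamma L$. Then $\|a-p\|\le\tau$, and $x'=x+a$ satisfies

$$\big\||\hat x'|-|\hat x|\big\|\le2\tau\sqrt N+\tau,\qquad \|x'-x\|\ge1/N-\tau.$$

Since $N=O(\sqrt{\log L})$ and $\tau\le e^{-\gamma\sqrt{\log L}}$, the theorem holds with $c=\gamma/2$. ∎

## 5. Conclusion

We have determined, for every pattern of missing samples, whether Fourier magnitudes identify almost every real signal. The limit is one half of the samples, and at exactly one half the only obstruction is periodicity of the pattern. For random signals with a bounded number of gaps, every smaller fixed fraction can be restored in polynomial time. For white Gaussian signals, the condition number is then $\exp(\Theta(\sqrt{\log L}))$.

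The exponent in our running time is large, and it grows as the missing fraction approaches one half. A practical method with the same guarantee remains to be found, as does an efficient method for scattered missing samples.

## References

[1] A. Adler, V. Emiya, M. G. Jafari, M. Elad, R. Gribonval and M. D. Plumbley, "Audio inpainting," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 20, 2012.

[2] L. Bahrman, M. Krémé, P. Magron and A. Deleforge, "Signal inpainting from Fourier magnitudes," arXiv:2210.15951.

[3] M. Krémé, A. Deleforge, P. Magron and L. Bahrman, "Signal inpainting from Fourier magnitudes: An almost uniqueness result," supplement to [2], 2023.

[4] T. Bendory, R. Beinert and Y. C. Eldar, "Fourier phase retrieval: Uniqueness and algorithms," arXiv:1705.09590.

[5] R. Beinert and G. Plonka, "Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain," arXiv:1604.04493.

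[6] Z. Yuan and H. Wang, "Phase retrieval with background information," arXiv:1802.01256.

[7] Z. Yuan, H. Yang, N. Leng and H. Wang, "Phase retrieval with background information: Decreased references and efficient methods," arXiv:2308.08328.

[8] D. Edidin and A. Suresh, "The generic crystallographic phase retrieval problem," arXiv:2307.06835.

[9] T. Bendory, N. Dym, D. Edidin and A. Suresh, "A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM," arXiv:2405.04354.

[10] M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, "Phase retrieval from very few measurements," *Linear Algebra Appl.*, vol. 449, 2014.

[11] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[12] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998, Sections 2.2, 2.8 and 9.3.

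[13] M. Huang, Y. Rong, Y. Wang and Z. Xu, "Almost everywhere generalized phase retrieval," arXiv:1909.08874.

[14] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003.

[15] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, vol. 5, 1993.

[16] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.
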